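# On Continuous and Lipschitz Metric Selections and Their Reduction to Lines

Claude

*Autonomous unpublished manuscript*

In this paper we show that the metric projection onto a finite dimensional subspace $Y$ of a real normed space has a continuous selection as soon as the metric projection onto every one-dimensional subspace of $Y$ has one. The same is true for Lipschitz selections and for selections uniformly continuous on bounded sets, but it is false for Hölder selections. This gives geometric characterizations of the spaces in which all finite dimensional subspaces have selections of each of the first three kinds. The results are derived from selection theorems for the minima of a convex functional depending on a parameter.

## 1. Introduction

When a minimization problem has more than one solution, its stability can be understood in two ways. One may ask that every solution survive a small perturbation of the data, which is lower semicontinuity of the solution map. Or one may ask only for some rule that picks one solution and depends continuously on the data. The second demand is the one made of a numerical method, and it is the harder one to analyze.

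Let $P(x;C)$ be the set of best approximations to $x$ from a subset $C$ of a normed space $X$. By a *metric selection* for $C$ we mean any map $s\colon X\to C$ with $s(x)\in P(x;C)$ for all $x$. Brown [1] proved that $P(\cdot;Y)$ is lower semicontinuous for every finite dimensional subspace $Y$ if and only if $X$ has the following property.

> $(P)$ Whenever $\|x+v\|\le\|x\|$, there is $\varepsilon>0$ such that $\|u+\varepsilon v\|\le\|u\|$ for all $u$ near $x$.

Wegmann [18] extended the sufficiency to a class of convex sets. Shunmugaraj and Pai [16, Theorem 5.3] showed that, under property $(P)$ for the space and for the set, the two notions of stability coincide.

Without $(P)$ they do not coincide, and the study of continuous metric selections, begun in [12], has mostly proceeded one space at a time. For a one-dimensional subspace, Deutsch and Kenderov [5] found a simple criterion. In spaces of continuous functions, almost lower semicontinuity is sufficient for all finite dimensional subspaces [8, 13]. In general it is not, and the criterion of Brown [3] requires iterating a passage to lower limits as many times as the dimension. For Lipschitz selections see [6], and for uniform continuity see [10, 14].

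The closest earlier work is that of Brown, Deutsch, Indumathi and Kenderov [4]. They characterized geometrically the spaces in which every *one-dimensional* subspace has a continuous metric selection. To our knowledge the corresponding problem for all finite dimensional subspaces, which is the selection counterpart of Brown's theorem, has remained open.

We solve it by showing that the two classes of spaces are the same. Both are described by asking for Brown's condition at only one end of each segment.

> $(Q)$ For all $x,v\in X$ there is $\varepsilon>0$ such that either $\|u+\varepsilon v\|\le\|u\|$ for all $u$ near $x$, or $\|u-\varepsilon v\|\le\|u\|$ for all $u$ near $x+v$.

Our main result, Theorem 5.1, is more precise. *If every line in a finite dimensional subspace $Y$ of a real normed space has a metric selection that is continuous (resp. uniformly continuous on bounded sets, Lipschitz), then so does $Y$, and so does every convex polyhedron in $Y$.* No compatibility between the selections for different lines is assumed, and their Lipschitz constants need not be bounded. The three cases correspond to three degrees of uniformity in $(Q)$. A direct induction on the dimension is not available, since a line in the quotient by a line comes from a plane in $X$.

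The paper has two parts. The first concerns minima of a general convex functional. Section 3 gives a two-point criterion for an upper semicontinuous multifunction with compact convex values to have a continuous selection. Its proof adapts the familiar argument that a proximal flow has only one minimal set (cf. [9]). Section 4 treats Lipschitz selections, using the finiteness principle of Fefferman and Shvartsman [7]. The second part concerns metric projections. Section 5 contains the main theorem, with extensions of the continuous case to approximatively compact subspaces and to complex scalars. Section 6 shows that not even one line can be omitted from the hypothesis, and that the reduction fails for Hölder selections.

## 2. Preliminaries

Normed spaces are real unless stated otherwise, and paracompact spaces are Hausdorff. We write $U$ for the closed unit ball of $X$, $B_\delta(x)$ for an open ball, and $d(x;C)$ for the distance from $x$ to $C$. A *line* is a one-dimensional linear subspace. A *polyhedron* in a finite dimensional space $Y$ is a nonempty intersection of finitely many closed half-spaces. This includes $Y$ and all its subspaces.

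A convex set $C$ has *property* $(P)$ [18] if, whenever $y,\,y+v\in C$, there is $\varepsilon>0$ such that $u+\varepsilon v\in C$ for all $u\in C$ near $y$. Linear subspaces have this property. So do polyhedra, since a constraint active at $y$ does not increase in the direction $v$.

The abbreviations l.s.c. and u.s.c. have their usual meaning, and *usco* means u.s.c. with nonempty compact values. A nonempty set $C\subset X$ is *approximatively compact* if, for each $x\in X$, every minimizing sequence for $d(x;C)$ has a subsequence converging in $C$. In that case $P(\cdot;C)$ is usco [17, Proposition 2.9]. We use two selection theorems.

**Theorem A** (Michael [15]). *An l.s.c. multifunction from a paracompact space to the nonempty closed convex subsets of a Banach space has a continuous selection, whose value at one point may be prescribed.*

**Theorem B** (Fefferman and Shvartsman [7]). *Let $\Gamma$ map a metric space $T$ to the nonempty compact convex subsets of an $m$-dimensional normed space. Suppose there is $\Lambda$ such that the restriction of $\Gamma$ to each set of at most $2^m$ points has a $\Lambda$-Lipschitz selection. Then $\Gamma$ has a Lipschitz selection.*

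Until the end of Section 4, $T$ is a topological space of parameters, $Y$ is a normed space, and $f\colon T\times Y\to\mathbb R$ is convex in its second variable. For $C\subset Y$, we write $\arg\min_f(t;C)$ for the set of minimizers of $f(t,\cdot)$ on $C$. We repeatedly use the following consequence of convexity: an inequality $f(s,u+w)\le f(s,u)$ persists when $w$ is multiplied by a number in $[0,1]$.

We say that $f$ has *property* $(Q)$ if for all $t\in T$ and $y,v\in Y$, $v\ne0$, there is $c\in(0,1]$ such that at least one of the following holds:

$$f(s,u+cv)\le f(s,u)\quad\text{for all }(s,u)\text{ near }(t,y),\tag{2.1}$$

$$f(s,u-cv)\le f(s,u)\quad\text{for all }(s,u)\text{ near }(t,y+v).\tag{2.2}$$

If $(T,\rho)$ is a metric space, we give $T\times Y$ the sum metric. We then let $q_f(t,y,v)$ be the supremum of those $c\in[0,1]$ for which (2.1) or (2.2) holds with "near" meaning "at distance less than $c\|v\|$ from." Every nonnegative $c<q_f(t,y,v)$ has this property, and $(Q)$ says that $q_f>0$.

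A *line search* in a direction $v\ne0$ is a function $\sigma\colon T\times Y\to\mathbb R$ such that $y+\sigma(t,y)v$ minimizes $f(t,\cdot)$ on $y+\mathbb Rv$ and

$$\sigma(t,y+\lambda v)=\sigma(t,y)-\lambda\qquad(\lambda\in\mathbb R).$$

Thus the chosen minimizer depends only on $t$ and on the set $y+\mathbb Rv$.

**Lemma 2.1.** *Let $\sigma$ be a line search in the direction $v$, and let $(t,y)\in T\times Y$. Then at least one of the following holds:*

(i) *$f(s,u+v/4)\le f(s,u)$ whenever $|\sigma(s,u)-\sigma(t,y)|\le1/4$;*

(ii) *$f(s,u-v/4)\le f(s,u)$ whenever $|\sigma(s,u)-\sigma(t,y+v)|\le1/4$.*

*Proof.* Suppose $\sigma(t,y)\ge1/2$. Then $\sigma(s,u)\ge1/4$ for the pairs in (i), so $u+v/4$ lies between $u$ and a minimizer of $f(s,\cdot)$ on $u+\mathbb Rv$. Convexity gives (i). Otherwise $\sigma(t,y+v)<-1/2$, and (ii) follows in the same way. ∎

## 3. Continuous Selections of Minima

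Let $\Gamma\colon T\rightrightarrows Y$ be usco with convex values, and let $G\subset T\times Y$ be its graph. Denote by $\mathcal S$ the set of continuous maps $\varphi\colon G\to Y$ with $\varphi(t,y)\in\Gamma(t)$ for all $(t,y)\in G$. Such a map turns one solution into another, without having to produce a solution from the parameter alone. In particular $\mathcal S$ contains $(t,y)\mapsto y$. For $(t,y)\in G$ put

$$O(t,y)=\operatorname{cl}\{\varphi(t,y):\varphi\in\mathcal S\}.$$

**Theorem 3.1.** *Let $T$ be paracompact and let $\Gamma$ be usco with convex values. The following statements are equivalent.*

(1) *$\Gamma$ has a continuous selection.*

(2) *$O(t,y)\cap O(t,y')\ne\varnothing$ for all $t\in T$ and $y,y'\in\Gamma(t)$.*

*When they hold, the set of values at $t$ of the continuous selections of $\Gamma$ is*

$$K(t)=\bigcap_{y\in\Gamma(t)}O(t,y).$$

*Proof.* If $g$ is a continuous selection, then $(t,y)\mapsto g(t)$ belongs to $\mathcal S$. Hence $g(t)\in K(t)$, and (2) holds.

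Now assume (2). The set $\mathcal S$ is convex, so each $O(t,y)$ is a compact convex subset of $\Gamma(t)$. If $\varphi,\psi\in\mathcal S$, then $(t,y)\mapsto\varphi(t,\psi(t,y))$ belongs to $\mathcal S$. By continuity, $\varphi(t,\cdot)$ therefore maps $O(t,y)$ into itself. Consequently

$$z\in O(t,y)\quad\Longrightarrow\quad O(t,z)\subset O(t,y),\tag{3.1}$$

and $\varphi(t,\cdot)$ maps $K(t)$ into itself.

If $z$ belongs to $O(t,y_1)\cap\dots\cap O(t,y_n)$, then this intersection contains $O(t,z)$, which by (2) meets any further set $O(t,y_{n+1})$. By induction the sets $O(t,y)$, $y\in\Gamma(t)$, have the finite intersection property. Thus $K(t)$ is nonempty, compact and convex.

We claim that $K$ is l.s.c. Let $V$ be an open set meeting $K(t_0)$, and put

$$W=\bigcup_{\varphi\in\mathcal S}\varphi^{-1}(V).$$

This set is open in $G$. It contains $\{t_0\}\times\Gamma(t_0)$, because $V$ meets every $O(t_0,y)$. By compactness there are a neighborhood $N$ of $t_0$ and an open set $V'\supset\Gamma(t_0)$ with $(N\times V')\cap G\subset W$. By upper semicontinuity we may assume that $\Gamma(t)\subset V'$ for $t\in N$.

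Let $t\in N$ and take any $y\in K(t)$. Then $(t,y)\in W$, so $\varphi(t,y)\in V$ for some $\varphi\in\mathcal S$. Since also $\varphi(t,y)\in K(t)$, the claim is proved.

Theorem A, applied in the completion of $Y$, now gives a continuous selection through any point of the graph of $K$. ∎

We come to the main result of this section.

**Theorem 3.2.** *Let $T$ be paracompact, let $C\subset Y$ be a convex set with property $(P)$, and suppose that $\Gamma=\arg\min_f(\cdot;C)$ is usco. If $f$ has property $(Q)$, then $\Gamma$ has a continuous selection. This is so, in particular, if $f$ has a continuous line search in every direction.*

*Proof.* Fix $t\in T$ and $y_0,y_1\in\Gamma(t)$. By compactness, choose $y\in O(t,y_0)$ and $y'\in O(t,y_1)$ at minimal distance from each other. By Theorem 3.1 it suffices to show that $y=y'$.

Suppose $v=y'-y\ne0$. Interchanging the two sets if necessary, we may assume that (2.1) holds. Using property $(P)$ of $C$ and decreasing $c$, we obtain a neighborhood $W$ of $(t,y)$ in $G$ such that

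$$u+cv\in C\quad\text{and}\quad f(s,u+cv)\le f(s,u)\qquad\text{for }(s,u)\in W.$$

Thus $u+cv\in\Gamma(s)$ for $(s,u)\in W$.

As $G$ is completely regular, there is a continuous $\chi\colon G\to[0,1]$ which equals $1$ at $(t,y)$ and vanishes outside $W$. The map $\varphi(s,u)=u+\chi(s,u)cv$ belongs to $\mathcal S$. By (3.1),

$$y+cv\in O(t,y)\subset O(t,y_0).$$

But $y+cv$ is closer to $y'$ than $y$ is, a contradiction.

The last assertion follows from Lemma 2.1. ∎

## 4. Lipschitz Selections of Minima

Throughout this section $(T,\rho)$ is a metric space, $Y$ is finite dimensional, $C$ is a polyhedron in $Y$, and $\Gamma=\arg\min_f(\cdot;C)$. We consider the condition

$$\inf\{q_f(t,y,\lambda v):t\in T,\ y\in Y,\ \lambda>0\}>0\qquad\text{for each }v\in Y\setminus\{0\}.\tag{4.1}$$

No uniformity in $v$ is required. The next lemma says that, of two small clusters of solutions, one can be translated rigidly toward the other.

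**Lemma 4.1.** *Assume* (4.1). *There is $\kappa\in(0,1)$ with the following property. Let $t\in T$ and $y,y'\in C$, with $\Delta=\|y'-y\|>0$. Then, after possibly interchanging $y$ and $y'$, there is $w\in Y$ such that*

(i) $\|y'-y-w\|\le(1-\kappa)\Delta$;

(ii) *$u+w\in\Gamma(s)$ whenever $u\in\Gamma(s)$ and $\rho(s,t)+\|u-y\|\le\kappa\Delta$.*

*Proof.* Write $C=\{y:\ell_j(y)\le b_j,\ j\in J\}$, with $J$ finite and $\|\ell_j\|=1$. For each unit vector $e\in Y$, choose $c=c(e)\in(0,1/2]$ smaller than the infimum in (4.1) for $v=e$. Then choose $\eta=\eta(e)>0$ such that

$$2\eta<c,\qquad 4\eta\le|\ell_j(e)|\quad\text{whenever }\ell_j(e)\ne0.$$

Finitely many of the balls $B_{\eta(e)}(e)$ cover the unit sphere of $Y$. Let $\kappa$ be the least of their radii.

Given $t,y,y'$, choose one of these centers $e$ with $\|y'-y-\Delta e\|<\eta\Delta$. One of (2.1), (2.2) holds for $v=\Delta e$ on a ball of radius $c\Delta$.

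Suppose it is (2.1), and put $w=c\Delta e$. Then

$$\|y'-y-w\|\le(1-c+\eta)\Delta\le(1-\kappa)\Delta.$$

For $(s,u)$ as in (ii) we have $f(s,u+w)\le f(s,u)$, so it remains to check that $u+w\in C$. If $\ell_j(e)\le0$, then $\ell_j(u+w)\le\ell_j(u)\le b_j$. If $\ell_j(e)>0$, the identity

$$u+w=y'+(u-y)-(y'-y-\Delta e)-(1-c)\Delta e$$

gives

$$\ell_j(u+w)\le b_j+2\eta\Delta-\tfrac12\Delta\,\ell_j(e)\le b_j.$$

Suppose instead that (2.2) holds. Since $2\eta<c$, the open ball of radius $c\Delta$ about $(t,y+\Delta e)$ contains the closed ball of radius $\eta\Delta$ about $(t,y')$. The same argument then applies with $y,y'$ interchanged and $e$ replaced by $-e$. ∎

**Theorem 4.2.** *Let $Y$ be finite dimensional, let $C\subset Y$ be a polyhedron, and suppose that $\Gamma=\arg\min_f(\cdot;C)$ has nonempty compact values. If* (4.1) *holds, then $\Gamma$ has a Lipschitz selection. This is so, in particular, if $f$ has a Lipschitz line search in every direction.*

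*Proof.* By Theorem B it suffices to find, for each $N$, a constant $\Lambda_N$ such that $\Gamma$ has a $\Lambda_N$-Lipschitz selection on every set of at most $N$ points. Take $\Lambda_1=0$. Let $N\ge2$ and suppose that $\Lambda=\Lambda_{N-1}$ has been found.

Let $E\subset T$ have $N$ points and diameter $D$. The graph joining points of $E$ at distance less than $D/N$ is disconnected, since otherwise the diameter would be less than $D$. Hence $E$ splits into nonempty sets $E_1,E_2$ at distance at least $D/N$ from each other.

Choose $\Lambda$-Lipschitz selections $g_i$ on $E_i$ and points $t_i\in E_i$. Put $\Delta=\|g_1(t_1)-g_2(t_2)\|$. For $i=1,2$ and $s\in E_i$ we have

$$\rho(s,t_1)+\|g_i(s)-g_i(t_i)\|\le(1+\Lambda)D.$$

If $\kappa\Delta\ge(1+\Lambda)D$, apply Lemma 4.1 with $t=t_1$ to the points $g_1(t_1)$ and $g_2(t_2)$. It allows us to add a constant vector to one of the $g_i$ so that this map remains a selection, while $\Delta$ is replaced by a number not exceeding $(1-\kappa)\Delta$. The Lipschitz constants of $g_1$ and $g_2$ do not change.

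After finitely many such steps, $\kappa\Delta<(1+\Lambda)D$. Then for $s\in E_1$ and $s'\in E_2$,

$$\|g_1(s)-g_2(s')\|\le2\Lambda D+\Delta\le N\Big(2\Lambda+\frac{1+\Lambda}{\kappa}\Big)\rho(s,s').$$

We may therefore take $\Lambda_N=N(2\Lambda+(1+\Lambda)/\kappa)$.

Finally, let $\sigma$ be an $M$-Lipschitz line search in the direction $v$. For $\lambda>0$, the function $\sigma/\lambda$ is a line search in the direction $\lambda v$. Lemma 2.1 gives

$$q_f(t,y,\lambda v)\ge\min\Big\{\frac14,\ \frac1{4M\|v\|}\Big\},$$

which proves the last assertion. ∎

As in [16], the general framework covers relative Chebyshev centers. Let $\mathcal B(X)$ be the space of nonempty closed bounded subsets of $X$ with the Hausdorff metric. For $F\in\mathcal B(X)$, let $\operatorname{Cent}(F;C)$ be the set of minimizers on $C$ of $r(F;y)=\sup_{x\in F}\|x-y\|$.

**Corollary 4.3.** *Let $Y$ be a finite dimensional subspace of $X$. If $\operatorname{Cent}(\cdot;L)$ has a continuous (resp. Lipschitz) selection on $\mathcal B(X)$ for every line $L\subset Y$, then so does $\operatorname{Cent}(\cdot;C)$ for every polyhedron $C\subset Y$.*

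*Proof.* The map $\operatorname{Cent}(\cdot;C)$ has nonempty values and a closed graph, and it is locally bounded. Hence it is usco. Let $F\mapsto a(F)v$ be the given selection for $\mathbb Rv$, and let $\ell$ be a linear functional on $Y$ with $\ell(v)=1$. Then

$$\sigma(F,y)=a\big(F-y+\ell(y)v\big)-\ell(y)$$

is a continuous (resp. Lipschitz) line search for $r$. Apply Theorem 3.2 (resp. Theorem 4.2). ∎

## 5. Metric Selections

For $x,v\in X$ with $v\ne0$, let $q(x,v)$ be the supremum of those $c\in[0,1]$ for which at least one of the following holds:

$$\|u+cv\|\le\|u\|\quad\text{whenever }\|u-x\|<c\|v\|,\tag{5.1}$$

$$\|u-cv\|\le\|u\|\quad\text{whenever }\|u-x-v\|<c\|v\|.\tag{5.2}$$

Thus $X$ has property $(Q)$ exactly when $q>0$. If $Y$ is a subspace of $X$, $T=X$ and $f(x,y)=\|y-x\|$, then

$$\arg\min\nolimits_f(x;C)=P(x;C),\qquad q_f(x,y,\lambda v)=q\big((y-x)/\lambda,\,v\big)\quad(\lambda>0).\tag{5.3}$$

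**Theorem 5.1.** *Let $Y$ be a finite dimensional subspace of a real normed space $X$. Let "regular" have one of the following meanings:* (a) *continuous;* (b) *uniformly continuous on bounded sets;* (c) *Lipschitz. In each case the following statements are equivalent.*

(1) *Every line in $Y$ has a regular metric selection.*

(2) *For every nonzero $v\in Y$, the function $q(\cdot,v)$ is, respectively,* (a) *positive on $X$;* (b) *bounded away from zero on bounded subsets of $X$;* (c) *bounded away from zero on $X$.*

(3) *Every polyhedron in $Y$ has a regular metric selection.*

(4) *Every subspace of $Y$, including $Y$ itself, has a regular metric selection.*

*In cases* (a) *and* (b)*, statement* (3) *extends to all nonempty closed convex subsets of $Y$ with property $(P)$.*

*Proof.* The implications (3) ⇒ (4) ⇒ (1) are trivial.

(1) ⇒ (2). Let $x\mapsto a(x)v$ be a regular metric selection for $\mathbb Rv$. Choose $\ell\in X^*$ with $\ell(v)=1$ and put

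$$\sigma(u)=-\ell(u)-a\big(u-\ell(u)v\big).$$

Then $\sigma$ is regular, $\sigma(u+\lambda v)=\sigma(u)-\lambda$, and $u+\sigma(u)v$ has least norm in $u+\mathbb Rv$. So $\sigma$ is a line search for the norm of $X$, with a one-point parameter space.

Choose $\delta>0$ such that $\sigma$ has oscillation at most $1/4$ on each of the balls $B_\delta(x)$ and $B_\delta(x+v)$. Lemma 2.1 gives

$$q(x,v)\ge\min\{1/4,\ \delta/\|v\|\}.$$

In case (b) one $\delta$ serves for all $x$ in a bounded set, and in case (c) one $\delta$ serves for all $x$.

(2) ⇒ (3). By (5.3), case (a) follows from Theorem 3.2 and case (c) from Theorem 4.2.

For case (b), let $C\subset Y$ be a nonempty closed convex set with property $(P)$, and fix an integer $n\ge1$. Let $T$ be the Samuel compactification of $nU$ (cf. [11]). This is a compact Hausdorff space containing $nU$ densely, and the real functions on $nU$ that extend continuously to $T$ are exactly the bounded uniformly continuous ones.

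For $y\in Y$, let $f(\cdot,y)$ be the extension of $x\mapsto\|y-x\|$. By density, $f(t,\cdot)$ is convex and $1$-Lipschitz, and $|f(t,y)-\|y\||\le n$. Hence $f$ is jointly continuous. The map $\arg\min_f(\cdot;C)$ has a closed graph and nonempty values lying in a fixed compact set, so it is usco.

We check that $f$ has property $(Q)$. Fix $t\in T$ and $y,v\in Y$ with $v\neq0$. By (2), there is $c>0$ with $c<q(y-x,v)$ for all $x\in nU$. Thus $nU=A_1\cup A_2$, where $A_1$ (resp. $A_2$) consists of those $x$ for which (5.1) (resp. (5.2)) holds with $y-x$ in place of $x$.

Suppose that $t$ lies in the closure of $A_1$. Let $h$ be the continuous extension of $d(\cdot;A_1)$ to $T$, so that $h(t)=0$. By (5.1),

$$f(s,u+cv)\le f(s,u)\qquad\text{if }h(s)<\tfrac12c\|v\|\text{ and }\|u-y\|<\tfrac12c\|v\|.$$

This holds first for $s\in nU$, and then for $s\in T$ by density. It is (2.1). If $t$ lies in the closure of $A_2$, we obtain (2.2) in the same way.

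Theorem 3.2 now gives a continuous selection on $T$. Its restriction $s_n$ to $nU$ is a bounded uniformly continuous selection of $P(\cdot;C)$. For $\|x\|=n+\theta$, where $n=0,1,\dots$ and $0\le\theta\le1$, put

$$s(x)=(1-\theta)s_{n+1}(x)+\theta s_{n+2}(x).$$

The formulas agree on the common spheres, and $s(x)\in P(x;C)$ by convexity. The map $s$ is uniformly continuous on each closed shell $n\le\|x\|\le n+1$, and hence on bounded sets. ∎

In the continuous case, finite dimensionality can be replaced by a compactness assumption.

**Theorem 5.2.** *For a real normed space $X$ the following statements are equivalent.*

(1) *$X$ has property $(Q)$.*

(2) *Every line in $X$ has a continuous metric selection.*

(3) *Every finite dimensional subspace of $X$ has a continuous metric selection.*

(4) *Every approximatively compact convex subset of $X$ with property $(P)$ has a continuous metric selection.*

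*If $X$ is reflexive, and weak and norm convergence of sequences agree on its unit sphere, then these are also equivalent to*

(5) *Every closed subspace of $X$ has a continuous metric selection.*

*Proof.* The implication (1) ⇒ (4) follows from (5.3) and Theorem 3.2 with $Y=X$. The implications (4) ⇒ (3) ⇒ (2) and (5) ⇒ (2) are trivial, and (2) ⇒ (1) is contained in Theorem 5.1.

Under the additional hypotheses, a minimizing sequence in a closed subspace has a subsequence converging weakly to a best approximation. The norms of the errors converge as well, so this subsequence converges in norm. Thus closed subspaces are approximatively compact, and (4) ⇒ (5). ∎

*Remark* 5.3. As noted in the Introduction, a geometric characterization of statement (2) was given in [4]. What is new here is the passage to (3), (4) and (5). Reflexivity alone does not suffice for (5). Brown [2] constructed a rotund reflexive space with a discontinuous metric projection onto a closed subspace, and every rotund space satisfies (2).

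Theorem 3.1 also allows the lines to be replaced by other subspaces.

**Theorem 5.4.** *Let $Y$ be an approximatively compact subspace of $X$ which is a union of finite dimensional subspaces having continuous metric selections. Then $Y$ has a continuous metric selection. In particular:*

(1) *If $k\ge1$ and all $k$-dimensional subspaces of $X$ have continuous metric selections, then so do all subspaces of larger finite dimension.*

(2) *If all complex lines in a complex normed space have continuous metric selections, then so do all finite dimensional complex subspaces.*

*Proof.* Let $y,y'\in P(x_0;Y)$. Choose a finite dimensional subspace $Z\subset Y$ which contains $y-y'$ and has a continuous metric selection $s$. Let $\pi\colon Y\to Y$ be a bounded linear projection with kernel $Z$, and put

$$\varphi(x,u)=\pi u+s(x-\pi u).$$

Then $\|x-\varphi(x,u)\|=d(x-\pi u;Z)\le\|x-u\|$. Hence $\varphi$, restricted to the graph of $P(\cdot;Y)$, belongs to $\mathcal S$. Since $\varphi(x_0,y)=\varphi(x_0,y')$, Theorem 3.1 applies. ∎

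## 6. Examples

The first example shows that a single exceptional line can deprive a subspace of a continuous metric selection. It also shows that the implication in Theorem 5.4(1) cannot be reversed for any $k$.

**Example 6.1.** *For each $k\ge1$ there are an equivalent norm on $\ell_2$, a line $L$, and a $k$-dimensional subspace $Z\supset L$ such that a finite dimensional subspace $Y$ fails to have a continuous metric selection if and only if $L\subset Y\subset Z$.*

Let $H=\ell_2\oplus W$ be a Hilbert sum with norm $|\cdot|$, where $\dim W=k-1$. For $n\ge2$, let $a_n\in\ell_2$ be the normalization of $(1,n^{-1},n^{-2},\dots)$. Then $a_n\to a=(1,0,0,\dots)$. Choose $0<\varepsilon_n\le2^{-n}$ so that

$$|\langle b,a_n\rangle|+3\varepsilon_n<1\qquad\text{for }b=a\text{ and for }b=a_m,\ m\ne n.\tag{6.1}$$

On $X=H\times\mathbb R$ define

$$g_n(h,t)=(1+\varepsilon_n)\langle h,a_n\rangle+2(-1)^n\varepsilon_nt,\qquad\|(h,t)\|=\max\Big\{|h|,\ |t|,\ \sup_n|g_n(h,t)|\Big\}.$$

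Note that

$$|g_n(h,t)|\le|\langle h,a_n\rangle|+3\varepsilon_n|h|\qquad\text{if }|t|\le|h|.\tag{6.2}$$

Put $L=\{0\}\times\mathbb R$ and $Z=W\times\mathbb R$. Given $Y$, let $R(x)=x-P(x;Y)$ be the set of elements of least norm in $x+Y$.

If $L\subset Y\subset Z$, then (6.1) and (6.2) give

$$R((a_n,0))=\{(a_n,t):-1\le(-1)^nt\le-\tfrac12\}.$$

No selection can then be continuous at $(a,0)$.

For the other subspaces we need the following fact. Call two distinct unit vectors an *exceptional pair* if both lie in $\{a\}\times\mathbb R$ or both lie in $\{-a\}\times\mathbb R$. If $r,r'$ are unit vectors that do not form an exceptional pair, and $0<\theta<1$, then

$$\|u+\theta(r-r')\|\le\|u\|\qquad\text{for all }u\text{ near }r'.\tag{6.3}$$

To see this, assume $r\ne r'$ and put $z=r'+\theta(r-r')$. The $H$-component of $z$ is not $\pm a$, so $\lim_n|g_n(z)|<1$. Let $p$ run through the seminorms $|h|,|t|,|g_n|$. Those with $p(z)<1$ satisfy $p(z)\le\beta$ for a common $\beta<1$. For all of them,

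$$p(u+\theta(r-r'))\le\beta+\|u-r'\|\le\|u\|$$

on one neighborhood of $r'$. If $p(z)=1$, then $p(r-r')=0$, because $p$ is the Hilbert norm of a linear map and $p(r),p(r')\le1$. Such a $p$ is unchanged by the translation. This proves (6.3).

Now suppose that $L\subset Y\subset Z$ fails. We show that $R$ is l.s.c. at every $x$, so that Theorem A applies. This is clear for $x\in Y$, and otherwise we may assume $d(x;Y)=1$.

Suppose first that $R(x)$ contains no exceptional pair. Let $x_j\to x$ and $r_j\in R(x_j)$. Passing to a subsequence, assume $r_j\to r'\in R(x)$. For $r\in R(x)$ and $0<\theta<1$, inequality (6.3) gives $r_j+\theta(r-r')\in R(x_j)$ for large $j$. Letting $\theta\to1$ proves lower semicontinuity at $x$.

Suppose next that $R(x)$ contains an exceptional pair, say in $\{a\}\times\mathbb R$. Then $L\subset Y$, so $Y=Y_0\times\mathbb R$ with $Y_0\not\subset W$. Take a unit vector $w\in Y_0\setminus W$. Up to a factor tending to $1$, the number $\langle w,a_n\rangle$ is the value of a nonzero power series at $1/n$. Hence $|\langle w,a_n\rangle|\ge n^{-m}$ for some $m$ and all large $n$. For such $n$ and $h\perp Y_0$,

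$$|\langle h,a_n\rangle|\le(1-n^{-2m})^{1/2}|h|.$$

By (6.2), there is therefore $n_0$ such that

$$|g_n(h,t)|\le|h|\qquad\text{if }h\perp Y_0,\ |t|\le|h|,\ n\ge n_0.\tag{6.4}$$

Let $\pi$ be the orthogonal projection of $H$ onto $Y_0^\perp$. If $\pi a\ne a$, then $|\pi a|<1$. By (6.1), (6.2) and (6.4), the point $((1-\theta)a+\theta\pi a,\,0)$ of $x+Y$ would then have norm less than $1$ for small $\theta>0$. Hence $\pi a=a$.

For $x'=(h,t)$ near $x$, the vector $\pi h$ is thus near $a$. Using (6.1) and (6.2) for $n<n_0$, and (6.4) for $n\ge n_0$, we get

$$R(x')=\{\pi h\}\times[-|\pi h|,\,|\pi h|].$$

This set depends continuously on $x'$, which completes the proof. ∎

*Remark* 6.2. Omitting the factor $(-1)^n$ from $g_n$ gives a space with $(Q)$ but without $(P)$. Indeed, $(Q)$ is obvious when $\|x\|\ne\|x+v\|$, and (6.3) covers the nonexceptional pairs of unit vectors. Near $(a,t)$ with $-1<t\le1$, all the $g_n$ are bounded below by a positive constant, so a small decrease of the last coordinate does not increase the norm. This covers the exceptional pairs. On the other hand, for $Y=L$ we have $R((a,0))=\{a\}\times[-1,1]$ and $R((a_n,0))=\{a_n\}\times[-1,-\frac12]$. So $P(\cdot;L)$ is not l.s.c., and $(P)$ fails by Brown's theorem.

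The second example shows that Theorem 5.1 does not extend to the intermediate classes of Hölder maps.

**Example 6.3.** *There is a rotund norm on $\mathbb R^4$ for which the metric projection onto every line is $\frac14$-Hölder on bounded sets, while the metric projection onto some two-dimensional subspace is not Hölder of any order on the unit ball.*

Let $|\cdot|$ be the Euclidean norm and let $Y$ be a two-dimensional subspace. For $n\ge1$ put

$$\theta_n=2^{-n},\qquad\varepsilon_n=\theta_n^2/100,\qquad\eta_n=\varepsilon_n^{\,n}.$$

Let $(a_n,b_n)$ and $(v_n,w_n)$ be obtained by rotating fixed orthonormal bases of $Y^\perp$ and $Y$ through the angle $\theta_n$. For $x=\alpha a_n+\beta b_n+\nu v_n+\omega w_n$, define the positive definite quadratic form

$$E_n(x)=(1+\varepsilon_n)\alpha^2+\tfrac18\big[\omega^2+(\beta+\eta_n\nu)^2+\eta_n^2\nu^2\big].$$

The bracket is at most $2(|x|^2-\alpha^2)$, so

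$$E_n(x)\le|x|^2+\varepsilon_n\alpha^2-\tfrac34\beta^2.\tag{6.5}$$

Put $\|x\|^2=\max\{|x|^2,\ \sup_nE_n(x)\}$. Since $\varepsilon_n\to0$, the supremum is attained whenever it exceeds $|x|^2$.

Fix $e$ with $|e|=1$. If $e\notin Y$, then $\liminf_nE_n(e)>0$. If $e\in Y$, then $|\langle e,w_n\rangle|\ge\theta_n/2$ for large $n$. In either case there is $c\in(0,1]$ with $E_n(e)\ge c\varepsilon_n$ for all $n$. We claim that

$$\|x+\tau e\|^2+\|x-\tau e\|^2-2\|x\|^2\ge c\tau^4\qquad(|x|\le1,\ 0<\tau\le1).\tag{6.6}$$

If $\|x\|^2\le|x|^2+\tau^2/2$, the parallelogram law shows that the left side is at least $\tau^2$. Otherwise $\|x\|^2=E_n(x)$ for some $n$, and $\varepsilon_n>\tau^2/2$ by (6.5). The left side is then at least $2\tau^2E_n(e)\ge c\tau^4$. This proves (6.6), and in particular the norm is rotund.

Let $\|x\|,\|x'\|\le1/4$ and $\delta=\|x-x'\|$. Let $y,y'$ be the best approximations to $x,x'$ from $\mathbb Re$, and put $d=\|x-y\|$. Then $\|x-y'\|\le d+2\delta$ and $\|x-(y+y')/2\|\ge d$. Applying (6.6) at the point $x-(y+y')/2$ gives

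$$c\,\big(|y-y'|/2\big)^4\le(d+2\delta)^2-d^2\le3\delta.$$

By homogeneity, $P(\cdot;\mathbb Re)$ is $\frac14$-Hölder on every bounded set.

Finally, for $i=0,1$ put

$$x_n^i=a_n+2i\eta_n\varepsilon_nb_n,\qquad z_n^i=x_n^i-i\varepsilon_nv_n.$$

The point $z=z_n^i$ minimizes $E_n$ on $x_n^i+Y$, and $|z|^2\le1+\varepsilon_n\le E_n(z)$. For $m\ne n$,

$$|\langle z,b_m\rangle|\ge|\sin(\theta_n-\theta_m)|-2\eta_n\varepsilon_n\ge\theta_m/4,$$

so (6.5) gives $E_m(z)\le|z|^2$. Hence $\|z\|^2=E_n(z)$, and $z$ has least norm in $x_n^i+Y$. Thus

$$P(x_n^0;Y)=\{0\},\qquad P(x_n^1;Y)=\{\varepsilon_nv_n\},\qquad\|x_n^1-x_n^0\|\le4\varepsilon_n^{\,n+1}.$$

The points $x_n^i$ form a bounded set. By homogeneity, no Hölder estimate can hold on the unit ball. ∎
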